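# The Square-Root Barrier for Structured Prediction with MAP Decoding

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hinge loss converts surrogate excess risk into classification excess risk linearly, whereas the usual plug-in classifiers lose a square root. Max-min margin Markov networks ($\mathrm{M^4N}$) were designed to carry this advantage to structured outputs, with MAP decoding and with constants polynomial in the number of parts. We show that no convex loss of the score differences achieves this for matchings of $M$ items under the Hamming loss: every linear comparison inequality has normalized constant $2^{\Omega(M)}$. For surrogates that are invariant under relabeling the items, we find the exact threshold. Every exponent larger than $1/2$ forces an exponential constant, while the quadratic surrogate attains exponent $1/2$ with a constant below $3$. No smoothness or polyhedrality is assumed. The barrier comes from the decoding, since $\mathrm{M^4N}$ has a linear inequality with a polynomial constant under a different decoder.

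## 1. Introduction

Most structured predictors learn a score for each part of an object and return the object with the largest total score. This rule is called MAP decoding. The scores are trained with a convex surrogate, and a *comparison inequality* bounds the excess task risk by a power $\alpha$ of the excess surrogate risk. In binary classification, $\alpha=1$ for the SVM and $\alpha=1/2$ for least squares (Bartlett et al., 2006). A surrogate rate $n^{-1/2}$ then gives the guarantees $n^{-1/2}$ and $n^{-1/4}$, respectively.

The square-root inequality extends to structured outputs (Ciliberto et al., 2016). Osokin et al. (2017) stressed that such an inequality is informative only if its constant, suitably normalized, does not grow like the output space. Nowak-Vila, Bach and Rudi (2020) introduced $\mathrm{M^4N}$ to obtain the corresponding extension of the SVM. They proved linear inequalities with small constants for losses on product spaces, and stated the constant $M$ for matchings of $M$ items.

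Linear inequalities have since been obtained in several ways. Consistent polyhedral surrogates always have one, with a problem-dependent constant (Frongillo and Waggoner, 2021). Cao et al. (2025) construct smooth surrogates whose constant is controlled by the dimension, using a tailored decoder. Mohri and Zhong (2026) keep the argmax, with losses that sum over the output space. Fei and Luo (2026) show that the choice of decoder already matters for the consistency of the structural SVM. On the negative side, the square-root lower bound of Frongillo and Waggoner (2021) assumes local smoothness and strong convexity, so it does not apply to SVM-like losses.

These results leave open whether one can have MAP decoding on part scores, an exponent better than $1/2$, and a polynomial constant at the same time. We study this question for matchings, where MAP decoding is the Hungarian algorithm. Our results are as follows.

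- For relabeling-invariant convex surrogates, every exponent $\alpha>1/2$ requires an exponential constant (Theorem 3.1). The threshold $1/2$ is attained.
- For $\alpha=1$, the exponential lower bound holds without any invariance (Theorem 3.2).
- With MAP decoding, $\mathrm{M^4N}$ has no comparison inequality for $M\ge5$, so the stated constant $M$ is incorrect. A linear inequality becomes possible if one gives up either MAP decoding or the polynomial constant (Section 4).

## 2. Surrogate Methods for Matchings

**Setting.** Let $\mathcal Y$ be the set of permutations of $M$ items, $P_y$ the matrix of $y$, and $\mathcal M=\operatorname{hull}\{P_y\}$ the Birkhoff polytope. We use the Frobenius inner product and norm. The Hamming loss is $L(y,y')=1-\langle P_y,P_{y'}\rangle/M$.

The score differences $\langle v,P_y-P_{y'}\rangle$ determine a matrix $v$ up to adding constants to rows and columns. We therefore take scores in the space $E$ of matrices with zero row and column sums. Write
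$$F(v)=\operatorname*{arg\,max}_{P\in\mathcal M}\langle v,P\rangle .$$
*MAP decoding* is any map $d$ with $P_{d(v)}\in F(v)$.

**Convex surrogates.** A surrogate is any $S:E\times\mathcal Y\to\mathbb R$ that is convex in its first argument. This includes the structural SVM, CRFs and $\mathrm{M^4N}$. A *relabeling* $h$ permutes the rows and the columns of a matrix, and so acts on scores and on outputs. We call $S$ *symmetric* if $S(hv,hy)=S(v,y)$ for all $h$. The three examples are symmetric.

For a distribution $q$ on $\mathcal Y$, let $s(v,q)=\mathbb E_{y\sim q}S(v,y)$. Let $\delta s(v,q)=s(v,q)-\inf s(\cdot,q)$, and let $\delta\ell(y,q)$ be the analogous excess Hamming risk. A comparison inequality with exponent $\alpha\in(0,1]$ and constant $C$ is the statement
$$\delta\ell(d(v),q)\le C\,\delta s(v,q)^{\alpha}\qquad\text{for all }v,q.\tag{1}$$
By Jensen's inequality, (1) is equivalent to the same inequality between excess expected risks for all data distributions and predictors.

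**Normalized constant.** Multiplying $S$ by a large number makes $C$ small, so a scale must be fixed.

**Definition 2.1 (Normalized constant).** Call $q$ *near-uniform* if $1/2\le M!\,q(y)\le3/2$ for all $y$. Suppose that $s(\cdot,q)$ has a minimizer of norm at most $R$ for every near-uniform $q$, and that every $S(\cdot,y)$ is $G$-Lipschitz on the ball of radius $R$. The normalized constant of (1) is
$$Q=C\,(GR)^{\alpha}.$$

This quantity is unchanged by rescaling the loss or the scores. It is also the one that enters generalization bounds. The usual surrogate estimate $O(GR/\sqrt n)$ turns (1) into $O(Qn^{-\alpha/2})$, as in Theorem 3.4 of Nowak-Vila et al. (2020).

**Example 2.2 (Quadratic surrogate).** Let $\varphi(y)=P_y-\mathbf 1\mathbf 1^\top/M$, $\mu=\mathbb E_q\varphi(y)$ and $S(v,y)=\|v-\varphi(y)\|^2$. Then $\delta s=\|v-\mu\|^2$. If $y^\star$ is optimal,
$$\delta\ell(d(v),q)\le\langle\mu-v,P_{y^\star}-P_{d(v)}\rangle/M\le\sqrt{2/M}\,\|v-\mu\|.$$
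With $R=\sqrt M$ and $G=4\sqrt M$, this gives $\alpha=1/2$ and $Q=2\sqrt2$.

## 3. Lower Bounds on the Comparison Inequality

### 3.1. The Square-Root Barrier

**Theorem 3.1 (Square-root barrier).** *For every $\alpha\in(1/2,1]$ there are $c>0$ and $M_0$ such that, for $M\ge M_0$, every symmetric convex surrogate satisfying (1) with MAP decoding has*
$$Q\ge2^{cM}.$$

Thus the best normalized constant is bounded at $\alpha=1/2$ and exponential at every larger exponent. A guarantee $Qn^{-\alpha/2}$ can improve on that of Example 2.2 only after exponentially many samples.

*Sketch of the proof.* We measure the surrogate cost of forcing a collection of ties between matchings. Near the uniform distribution, this cost obeys an approximate Pythagorean inequality. We then construct a face of $\mathcal M$ on which one tie at scale $x$ costs as much as $k^2$ ties at scale $\Omega(x/k)$. By (1), a tie at scale $x$ costs at least a multiple of $x^{1/\alpha}$. Each such stage therefore gains a factor of order $k^{2-1/\alpha}$, which exceeds $2$ for a large constant $k$. The $k^2$ smaller ties reuse the same items, so there is room for $\Omega(M)$ stages. The full proof is in Appendix B.

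### 3.2. Linear Inequalities without Symmetry

A surrogate could try to avoid one particular face by treating the items unequally. This does not help to obtain a linear inequality.

**Theorem 3.2 (Linear comparison inequalities).** *For $M\ge320$, every convex surrogate satisfying (1) with MAP decoding and $\alpha=1$ has*
$$Q\ge\frac{2^{M/320}}{4M^4}.$$

*Sketch of the proof.* The minimizers at the uniform distribution form a convex body that is invariant under a preconditioned greedy rounding scheme. Forbidding one matrix entry at a time gives nested faces of this body, each with a new valid linear inequality. Choosing the entries adaptively, we combine these inequalities into one with exponentially large coefficients. Some face is then exponentially thin, which forces $Q$ to be large. The full proof is in Appendix C.

Invariant bodies of this kind appear in error diffusion (Adler et al., 2005) and in recent work on greedy dynamics (Czerwiński et al., 2026; Harks, 2026). Those papers construct such bodies. Here we need a lower bound on their size for the Birkhoff polytope, valid for every preconditioner.

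## 4. Comparison with Max-Min Margin Markov Networks

For matchings, the $\mathrm{M^4N}$ loss is
$$S(v,y)=\max_{P\in\mathcal M}\min_{\nu\in\mathcal M}\ \big[1-\langle\nu,P\rangle/M+\langle v,P-P_y\rangle\big].$$

**Proposition 4.1 (Role of the decoding).** *For $M\ge5$, this loss satisfies no inequality (1) with MAP decoding. With another decoder, it satisfies (1) with $\alpha=1$ and $Q\le2M^2$.*

*Proof.* Taking $P=\mathbb E_qP_y$ shows that $s(v,q)$ is at least the Bayes risk. Equality holds at $v=(\nu-\mathbf 1\mathbf 1^\top/M)/M$ whenever $\nu$ is a mixture of optimal permutations.

Let $q$ be uniform on the permutations that move item $1$. These are exactly the optimal ones. Let $\nu$ be the average of the transpositions $(1\,j)$. The identity has inner product $M-2$ with $\nu$, while a permutation moving $1$ has inner product at most $M-2-(M-4)/(M-1)$. Hence an exact surrogate minimizer is decoded to a suboptimal output.

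The second claim follows the argument of Cao et al. (2025). Given $v$, let $\nu$ be the minimizing component of a saddle point. Then $s(v,q)\ge1-\langle\nu,\mathbb E_qP_y\rangle/M$. Write $\nu$ as a mixture of at most $M^2$ permutations. Their mean excess risk is at most $\delta s(v,q)$, so predicting the heaviest one gives $C\le M^2$. Finally, $G\le\sqrt{2M}$ and $R\le M^{-1/2}$. ∎

The constant $M$ in Nowak-Vila et al. (2020, Appendix C.5) was evaluated only at the uniform distribution. Their Theorem 3.3 assumes that optimal outputs have positive probability, which fails for matchings.

**Finite constants with MAP decoding.** The theorems of Section 3 are not vacuous. Adler et al. (2005, Theorem 1.1) prove that, for any polytope, every compact set lies in a bounded convex set invariant under all maps $v\mapsto v+\nu-(\text{vertex nearest to }v)$, with $\nu$ in the polytope. For $\operatorname{hull}\varphi(\mathcal Y)$, the nearest vertex is the MAP output.

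Taking the closure and intersecting over relabelings gives a relabeling-invariant convex body $K$, with $0$ in its interior, such that $v+\nu-P\in K$ for $v\in K$, $P\in F(v)$ and $\nu\in\mathcal M$. Let $S(v,y)$ be $-\langle v,P_y\rangle$ plus a large multiple of $(\operatorname{gauge}_K(v)-1)_+$. Shrinking $v$ radially into $K$ lowers the loss and preserves $F(v)$. Invariance then gives $\delta s\ge M\,\delta\ell$.

## 5. Conclusion

For matchings with MAP decoding, no convex loss of the score differences has an SVM-type comparison inequality with a polynomial constant. Among symmetric losses, least squares already has the best exponent compatible with a subexponential constant.

These are lower bounds on comparison inequalities, not on the sample complexity of every learning method. They do not cover surrogates with additional outputs that the decoder ignores. Whether Theorem 3.1 holds without symmetry for $1/2<\alpha<1$ remains open.

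# Organization of the Appendix

- **A. Notation.**
- **B. The Square-Root Barrier.** Proof of Theorem 3.1.
- **C. Linear Comparison Inequalities.** Proof of Theorem 3.2, independent of Appendix B.

## A. Notation

Replacing $S$ by $S(R\,\cdot,\cdot)/(GR)$, we assume $G=R=1$ and $C=Q$. Let $\mathbb B$ be the unit ball of $E$ and $p=1/\alpha$.

**Tilted distributions.** For $\mu\in E$ put
$$q_\mu(y)=\big(1+(M-1)\langle\mu,P_y\rangle\big)/M!.$$
Then $|q_\mu/q_0-1|\le M^2\|\mu\|$, so $q_\mu$ is near-uniform when $\|\mu\|\le1/(2M^2)$. A direct count gives $\mathbb E_{q_0}[\langle\mu,P_y\rangle\varphi(y)]=\mu/(M-1)$, and hence $\mathbb E_{q_\mu}\varphi(y)=\mu$. Writing $\mu$ in place of $q_\mu$, we have
$$s(v,\mu)=s(v,0)-\langle\mu,u(v)\rangle,\qquad u(v)=-(M-1)\,\mathbb E_{q_0}[S(v,y)\varphi(y)].$$
By Cauchy–Schwarz, $u$ is $\sqrt M$-Lipschitz on $\mathbb B$.

**Ties.** For $P\in\mathcal M$ let $\delta\ell(P,\mu)=\max_{\nu\in\mathcal M}\langle\mu,\nu-P\rangle/M$. If $P_y\in F(v)$, then $d(v+t\varphi(y))=y$ for all $t>0$. By continuity of $S$, (1) therefore gives
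$$\delta s(v,\mu)\ge\big(\delta\ell(P,\mu)/Q\big)^p\qquad\text{for every }P\in F(v).\tag{2}$$
In particular,
$$v\text{ minimizes }s(\cdot,\mu)\ \Longrightarrow\ F(v)\subseteq F(\mu).\tag{3}$$
For near-uniform $q_\mu$, a minimizer over $\mathbb B$ is a global minimizer.

## B. The Square-Root Barrier

Here $S$ is symmetric and $p<2$. We may replace $Q$ by $\max(Q,1)$. Fix an even integer $k\ge10$ with
$$k^{2-p}\ge4\cdot2000^2.\tag{4}$$
Throughout, $M$ is large in terms of $k$.

### B.1. A Cascade of Projections

We first construct a sequence of orthogonal projections with many small displacements. Upper bounds on sums of powers of such displacements were studied by Güntürk and Thao (2019). Our construction imitates a switched-capacitor converter, which charges $k$ capacitors in series and discharges them one at a time.

Define graphs $\Gamma_0\subset\Gamma_1\subset\cdots$ with nested spanning trees. Edges outside the tree are called *switches*. The graph $\Gamma_0$ is a cycle consisting of a tree edge $a_0$ and a switch $\sigma_0$. To obtain $\Gamma_j$ from $\Gamma_{j-1}$:

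- Add a cycle on new vertices, consisting of a path $0,1,\dots,k$ of tree edges, a tree edge $a_j$ and a switch $\sigma_j$.
- Join vertex $0$ to the tail of $a_{j-1}$ by a tree edge, called *heavy*.
- For each $i=1,\dots,k$, add a pair of switches, joining the even end of $\{i-1,i\}$ to the tail of $a_{j-1}$ and the odd end to its head. These four edges form a cycle $c_i$.

Orient $\Gamma_0$ and each new cycle of length $k+2$ cyclically, and the other edges arbitrarily. Heavy edges have integer weight $\Lambda$ and all others have weight $1$. Denoting weights by $\lambda_e$, use the inner product $\sum_e\lambda_ez(e)z'(e)$.

Let $\Sigma_j$ be the set of switches of $\Gamma_j$, and $t_\sigma$ the fundamental cycle of $\sigma$. For a set $I$ of switches, let $\pi_I$ be the orthogonal projection on $\operatorname{span}\{t_\sigma:\sigma\in I\}$. Write $\pi_j=\pi_{\Sigma_j}$. To *relax* $I$ means to apply $\mathrm{Id}-\pi_I$.

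Let $b_j$ be a unit circulation of $\Gamma_j$ orthogonal to all $t_\sigma$ with $\sigma\in\Sigma_j\setminus\{\sigma_j\}$. With a suitable sign, there is $r_j>0$ such that
$$\langle b_j,z\rangle=r_j\,z(\sigma_j)=r_j\,z(a_j)\quad\text{for every circulation }z\text{ of }\Gamma_j.\tag{5}$$
Taking $z=b_j$ gives $r_j\ge1$. Since $k$ is even, $\sigma_j$ lies on a cycle of at most four edges of weight $1$, so $r_j\le2$.

**Lemma B.1 (Cascade).** *There is $\Lambda=\Lambda(k)$ with the following property. For each $j\ge1$ there is a list of $N=k(2k+2)$ subsets of $\Sigma_j$, in which $\Sigma_{j-1}$ occurs $k^2$ times. If they are relaxed in order, starting from any $z$, then just before each occurrence of $\Sigma_{j-1}$ the current vector $z'$ satisfies*
$$\pi_{j-1}z'=x'b_{j-1},\qquad|x'|\ge|\langle z,b_j\rangle|/(1000k).$$

*Proof.* The list has $k$ identical rounds. A round relaxes $\Sigma_j\setminus\{\sigma_j\}$, then $\{\sigma_j\}$, and then, for $i=1,\dots,k$, the $i$-th pair followed by $\Sigma_{j-1}$.

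**1st step. Charging.** Let $x$ be the component along $b_j$ at the start of a round, and let $t=t_{\sigma_j}$. After the first relaxation, the image under $\pi_j$ is $xb_j$. The second relaxation subtracts $\rho t$, where $\rho=r_jx/(k+2)$. It multiplies the component along $b_j$ by $1-r_j^2/(k+2)$.

The remaining steps act on subspaces orthogonal to $b_j$. We may therefore analyze them starting from $t$, and multiply the result by $-\rho$.

**2nd step. Discharging.** Before each pair is relaxed, the image under $\pi_{j-1}$ is zero. Relaxing pair $i$ changes only one coordinate in $\Gamma_{j-1}$, namely $a_{j-1}$, by some amount $\delta_i$. By (5), the image under $\pi_{j-1}$ becomes $\delta_ib_{j-1}/r_{j-1}$. Relaxing $\Sigma_{j-1}$ then changes the coordinate $a_{j-1}$ by $-\theta\delta_i$, where $\theta=r_{j-1}^{-2}\in[0,1]$, and leaves the new edges unchanged.

Thus $\delta_i$ is a polynomial, independent of $j$, in $\theta$ and the entries of the pair projections. In orthonormal coordinates, the span of pair $i$ converges as $\Lambda\to\infty$ to the span of $c_i$ and the heavy coordinate vector. In the limit, the heavy coordinate stays zero and the relaxation is
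$$z\mapsto z-\langle z,c_i\rangle c_i/4.$$

Orient $c_i$ along $t$. At step $i$ we have $\langle z,c_i\rangle=1+h_i$, where $h_i=c_i(a_{j-1})z(a_{j-1})$. The signs $c_i(a_{j-1})$ alternate. With $\kappa=(1-\theta)/4$, this gives
$$h_1=0,\qquad h_{i+1}=\kappa-(1-\kappa)h_i.$$
Hence $h_i\in[0,\kappa]$ and $|\delta_i|=(1+h_i)/4\ge1/4$ in the limit. The convergence is uniform in $\theta$, so some $\Lambda(k)$ ensures $|\delta_i|\ge1/5$ for all $i$ and $j$.

**3rd step. Repeating.** Over $k$ rounds, the component along $b_j$ retains a fraction at least $(1-4/(k+2))^k\ge1/60$ of its initial value. Therefore
$$|x'|=|\rho\,\delta_i|/r_{j-1}\ge\frac{|\langle z,b_j\rangle|}{600(k+2)},$$
where $z$ is the initial vector. ∎

### B.2. Realization by Matchings

**Lemma B.2 (A cube in the Birkhoff polytope).** *There is $M_1=M_1(k)$ such that, if $M\ge M_1(m+1)$, some face $F_0$ of $\mathcal M$ is preserved by a group $H$ of relabelings whose fixed points in $F_0$ are exactly*
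$$P_0+\sum_{\sigma\in\Sigma_m}f_\sigma T_\sigma,\qquad f\in[-1,1]^{\Sigma_m}.$$
*The Gram matrix of the $T_\sigma\in E$ is that of the $t_\sigma$ times a positive factor depending only on $k$.*

*Proof.* Put $n_e=2$ for switches and $n_e=4k+2$ for tree edges. Replace each edge $e$ of $\Gamma_m$ by a path of $n_e\lambda_e$ *links*, each consisting of $n_e$ parallel edges. Add loops until all degrees equal $2\Delta$, where $\Delta$ depends only on $k$.

Index rows by the edges of this graph, including loops, and columns by $\Delta$ copies of each vertex. The two counts agree and are $O_k(m+1)$. Let $F_0$ allow each row to use only the copies of its endpoints, and pad to size $M$ with a fixed identity block. Let $H$ permute the rows within each link and the copies of each vertex.

At a fixed point, each row of a link puts masses $(1\pm z/n_e)/2$ on its head and tail, for some $|z|\le n_e$, spread evenly over their copies. The column constraints say exactly that these numbers form a circulation $z$ of $\Gamma_m$. A tree edge lies on at most $2k+1$ fundamental cycles. The feasible circulations are therefore precisely $\sum_\sigma2f_\sigma t_\sigma$ with $|f_\sigma|\le1$.

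The linear part of the map from circulations to matrices sends $z$ to a matrix of squared norm $\sum_e\lambda_ez(e)^2/(2\Delta)$. Take $T_\sigma$ to be the image of $2t_\sigma$. ∎

From now on, $\pi_I$, $\pi_j$ and the unit vectors $b_j$ refer to the $T_\sigma$ in $E$. Lemma B.1 is unchanged.

Suppose that $v$ is $H$-invariant and $F(v)\subseteq F_0$. By averaging over $H$, the face $F(v)$ contains every point of the cube that has $f_\sigma=\operatorname{sign}\langle v,T_\sigma\rangle$ wherever this sign is nonzero. If also $F(v)\subseteq F(\mu)$, it follows that
$$\langle v,T_\sigma\rangle\langle\mu,T_\sigma\rangle\ge0,\qquad\text{and}\qquad\langle v,T_\sigma\rangle=0\ \Rightarrow\ \langle\mu,T_\sigma\rangle=0.\tag{6}$$

### B.3. Geometry of the Loss S

The next lemma says that, near the uniform distribution, subgradients of $s(v,\mu)$ depend on $\mu$ almost isotropically.

**Lemma B.3 (Linearization).** *There are $\beta>0$ and $\eta\in[M^{-23}Q^{-2},M^{-10}]$ with the following property. Let $\|\mu\|\le\eta$ and $v\in\mathbb B$, and let $\gamma_y$ be subgradients at $v$ of the restrictions $S(\cdot,y)|_{\mathbb B}$. Suppose that $\omega=\sum_yq_\mu(y)\gamma_y$ satisfies $\langle\omega,v\rangle\le0$. Then the linear map*
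$$B\zeta=-\sum_y(q_\zeta-q_0)(y)\,\gamma_y$$
*is invertible on $E$, and $\|\beta B^{-1}-\mathrm{Id}\|\le M^{-3}$ in operator norm.*

*Proof.* **1st step. A test polytope.** By symmetry, $u$ commutes with relabelings, $u(0)=0$, and $0$ minimizes $s(\cdot,0)$. Let $\tau=M^{-10}$ and $\xi=\varphi(\mathrm{id})/\sqrt{M-1}$.

The multiples of $\xi$ are the only elements of $E$ fixed by all simultaneous row and column permutations. So $s(\cdot,\tau\xi)$ has a minimizer $\varrho\xi\in\mathbb B$, and $\varrho>0$ by (3). For the same reason, $u(\varrho\xi)=\beta\varrho\xi$ for some $\beta$. Put $\varepsilon=\tau\beta\varrho$. Applying (2) at $v=0$ to a derangement gives
$$\varepsilon-\delta s(\varrho\xi,0)=\delta s(0,\tau\xi)\ge(\tau/(MQ))^2.$$
Thus $\beta>0$. Also $\varepsilon\le\tau\sqrt M$, since $u$ is $\sqrt M$-Lipschitz. Hence $\eta=\varepsilon/M$ lies in the stated range.

Let $\mathcal O\subseteq\mathbb B$ be the convex hull of the orbit of $\varrho\xi$. It lies between the centered balls of radii $\varrho/M^2$ and $\varrho$. We have $u(w)=\beta w$ at its vertices, and $\delta s(w,0)\le\varepsilon$ throughout. Consequently,
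$$s(w,\mu)-s(v,\mu)\le\varepsilon+2\sqrt M\eta\le3\varepsilon\qquad(w\in\mathcal O).$$

**2nd step. Bregman divergences.** For $w\in\mathbb B$ define
$$D_y(w)=S(w,y)-S(v,y)-\langle\gamma_y,w-v\rangle\ge0,\qquad D_\zeta=\sum_yq_\zeta(y)D_y.$$
On $\mathcal O$ we have $0\le D_\mu(w)\le3\varepsilon-\langle\omega,w\rangle$. The inner ball gives $\|\omega\|\le3\varepsilon M^2/\varrho$, and so $D_0\le2D_\mu\le12\varepsilon M^2$ on $\mathcal O$.

For every $\zeta\in E$,
$$|\langle\zeta,\,u(w)-u(v)-B^\top(w-v)\rangle|=|D_\zeta(w)-D_0(w)|\le M^2\|\zeta\|D_0(w).$$
The affine map $w\mapsto\beta w-u(v)-B^\top(w-v)$ is therefore bounded by $12\varepsilon M^4$ at the vertices of $\mathcal O$, and hence on its inner ball. It follows that
$$\|B-\beta\,\mathrm{Id}\|\le12\varepsilon M^6/\varrho=12\beta M^{-4},$$
which proves the claim for large $M$. ∎

Let $Z$ be the indicator matrix of the entries forbidden in $F_0$. Let $\mu^\circ$ be the projection of $-\eta Z/(2M)$ on $E$. It is $H$-invariant, orthogonal to all $T_\sigma$, and has norm at most $\eta/2$. If $\|\mu-\mu^\circ\|\le\eta/M^2$, then $\|\mu\|\le\eta$ and
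$$\delta\ell(P_y,\mu)\ge\eta/(4M^2)\qquad\text{for all }P_y\notin F_0.\tag{7}$$
For such $\mu$, define the cost of tying the switches in $I$ by
$$\operatorname{gap}_I(\mu)=\min\{\delta s(v,\mu):v\in\mathbb B\text{ is }H\text{-invariant and }\pi_Iv=0\}.$$
The following is an approximate form of the Pythagorean inequality of Bregman (1967).

**Lemma B.4 (Pythagorean inequality).** *Let $\mu$ be $H$-invariant with $\|\mu-\mu^\circ\|\le\eta/M^4$, and let $\emptyset\ne I\subseteq I'\subseteq\Sigma_m$. There is an $H$-invariant $\mu'$ such that*
$$\|\mu'-(\mu-\pi_I\mu)\|\le M^{-2}\|\pi_I\mu\|,$$
$$\operatorname{gap}_{I'}(\mu)\ge\operatorname{gap}_I(\mu)+(1-M^{-2})\operatorname{gap}_{I'}(\mu').$$

*Proof.* **1st step. Penalize the ties.** Let $\mathcal T:\mathbb R^I\to E$ have columns $T_\sigma$. The switch coordinates of $\sum_\sigma z_\sigma t_\sigma$ are the $z_\sigma$, and $\|t_\sigma\|^2\le k+\Lambda+2$. So the ratio of the extreme singular values of $\mathcal T$ is at most $\sqrt{M(k+\Lambda+2)}\le M$. Choose $\lambda>0$ so that the smallest singular value of $\lambda\mathcal T$ is $3\beta\eta/M^4$.

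Let $v$ be an $H$-invariant minimizer over $\mathbb B$ of $s(v,\mu)+\lambda\|\mathcal T^\top v\|$. Optimality gives subgradients $\gamma_y$ of $S(\cdot,y)|_{\mathbb B}$ and a vector $z$ with
$$\omega:=\sum_yq_\mu(y)\gamma_y=-\lambda\mathcal Tz,\qquad\|z\|\le1,\qquad\langle z,\mathcal T^\top v\rangle=\|\mathcal T^\top v\|.$$
Averaging over $H$, we may assume $\gamma_{hy}=h\gamma_y$. Since $\langle\omega,v\rangle\le0$, Lemma B.3 applies, and $B$ commutes with $H$.

Put $\mu'=\mu+B^{-1}\omega$. It is $H$-invariant. Since $\|\omega\|\le3\beta\eta/M^3$, it is within $\eta/M^2$ of $\mu^\circ$. Moreover $\sum_yq_{\mu'}(y)\gamma_y=0$, so $v$ minimizes $s(\cdot,\mu')$. By (3) and (7),
$$F(v)\subseteq F(\mu')\subseteq F_0.$$

**2nd step. The penalty is exact.** By (6), we have $\langle\mu',\omega\rangle\le0$, whether or not $\mathcal T^\top v$ vanishes. Thus
$$\|\omega\|^2/(2\beta)\le\langle B^{-1}\omega,\omega\rangle\le-\langle\mu,\omega\rangle\le\|\pi_I\mu\|\,\|\omega\|.$$
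So $\|\omega\|\le2\beta\|\pi_I\mu\|\le2\beta\eta/M^4$. This forces $\|z\|<1$, hence $\pi_Iv=0$, and then $\pi_I\mu'=0$ by (6). Therefore
$$\mu'-(\mu-\pi_I\mu)=(\mathrm{Id}-\pi_I)(B^{-1}-\beta^{-1}\mathrm{Id})\,\omega,$$
which has norm at most $2M^{-3}\|\pi_I\mu\|$.

**3rd step. Split the excess risk.** If $w\in\mathbb B$ and $\pi_{I'}w=0$, then $\langle\omega,w-v\rangle=0$. Also $q_\mu\ge(1-M^{-2})q_{\mu'}$, because both tilts have norm at most $M^{-10}$. Hence
$$s(w,\mu)-s(v,\mu)=D_\mu(w)\ge(1-M^{-2})D_{\mu'}(w)=(1-M^{-2})\,\delta s(w,\mu').$$
Add $\delta s(v,\mu)\ge\operatorname{gap}_I(\mu)$ and minimize over $H$-invariant $w$. ∎

### B.4. Proof of Theorem 3.1

Take $m=\lfloor M/M_1\rfloor-1$. Call an $H$-invariant $\mu$ *$j$-admissible* if
$$\|\mu-\mu^\circ\|\le(1+1/M)^{-j}\eta/M^4\qquad\text{and}\qquad\|\pi_j\mu\|\le2|\langle\mu,b_j\rangle|.$$
We prove by induction on $j\le m$ that every $j$-admissible $\mu$ satisfies
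$$\operatorname{gap}_{\Sigma_j}(\mu)\ge2^j\left(\frac{|\langle\mu,b_j\rangle|}{M^2Q}\right)^p.\tag{8}$$

**1st step. Base case.** Let $v$ be $H$-invariant and orthogonal to $T_{\sigma_0}$. If $F(v)\not\subseteq F_0$, then (7) applies to a vertex of $F(v)$. Otherwise $F(v)$ contains two points differing by $2T_{\sigma_0}$, and one of them has $\delta\ell\ge2|\langle\mu,T_{\sigma_0}\rangle|/M$. The norm of $T_{\sigma_0}$ depends only on $k$. In both cases, some $P\in F(v)$ has $\delta\ell(P,\mu)\ge|\langle\mu,b_0\rangle|/M^2$, and (2) gives (8).

**2nd step. Induction.** Let $j\ge1$ and $x=|\langle\mu,b_j\rangle|$. Apply Lemma B.4 along the list of Lemma B.1, always with $I'=\Sigma_j$, to obtain $\mu_0=\mu,\mu_1,\dots,\mu_N$.

Exact relaxations fix $\mu^\circ$ and are nonexpansive. Hence
$$\|\mu_i-\mu^\circ\|\le(1+M^{-2})^i\|\mu-\mu^\circ\|\le(1+1/M)\|\mu-\mu^\circ\|,$$
and the lemma remains applicable at every step. Let $e_i$ be the distance from $\mu_i$ to the corresponding exact iterate. Exact relaxations do not increase the norm of the image under $\pi_j$, so
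$$e_{i+1}\le e_i+M^{-2}(2x+e_i),\qquad\text{whence}\qquad e_i=O_k(M^{-2})\,x.$$

By Lemma B.1, at each of the $k^2$ occurrences of $\Sigma_{j-1}$ the current $\mu_i$ is therefore $(j-1)$-admissible, with $|\langle\mu_i,b_{j-1}\rangle|\ge x/(2000k)$. Chain the inequalities of Lemma B.4 and drop the other, nonnegative, terms. Since $(1-M^{-2})^N\ge1/2$, we get
$$\operatorname{gap}_{\Sigma_j}(\mu)\ge\frac{k^2}{2}\,2^{j-1}\left(\frac{x}{2000kM^2Q}\right)^p.$$
By (4), this implies (8).

**3rd step. Conclusion.** The point $\mu=\mu^\circ+\eta b_m/(3M^4)$ is $m$-admissible, and $\operatorname{gap}_{\Sigma_m}(\mu)\le\delta s(0,\mu)\le1$. Thus
$$2^m\le(3M^6Q/\eta)^2\le9M^{58}Q^6.$$
Since $M_1$ depends only on $\alpha$, the theorem follows. ∎

## C. Linear Comparison Inequalities

Now $\alpha=1$, and $S$ need not be symmetric. For a face $F$, let $V_F=\operatorname{span}(F-F)$ and let $\pi_F$ be the orthogonal projection on $V_F$.

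### C.1. Invariant Sets of Minimizers

Let $K$ be the set of minimizers of $s(\cdot,0)$ in $\mathbb B$, and put $\kappa=1/(M^{3/2}Q)$.

**Lemma C.1 (Invariance).** *There is a linear map $A:E\to E$, with all singular values at least $\kappa$, such that*
$$v+A(\nu-P)\in K\qquad\text{for all }v\in K,\ P\in F(v),\ \nu\in\mathcal M.$$

*Proof.* The convex functions $S(\cdot,y)$ have constant average on the convex set $K$. Each is therefore affine on $K$, and so is $u$.

Fix $\xi\in E$. For small $\tau>0$, let $v_\tau\in\mathbb B$ minimize $s(\cdot,\tau\xi)$. By (2),
$$\frac{\tau\langle\xi,\nu-P\rangle}{MQ}\le s(v,\tau\xi)-s(v_\tau,\tau\xi)\le\tau\langle\xi,u(v_\tau)-u(v)\rangle.$$
Every limit point of $v_\tau$ as $\tau\to0$ lies in $K$. Since $\xi$ is arbitrary and $u(K)$ is compact and convex,
$$u(v)+(\nu-P)/(MQ)\in u(K).$$
Hence $u(K)$, and with it $K$, has nonempty interior in $E$. The linear part $U$ of $u|_K$ is then invertible, with norm at most $\sqrt M$. Take $A=U^{-1}/(MQ)$. ∎

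Call a nonempty compact convex set $K'\subseteq K$ *$F$-stable* if every $v\in K'$ satisfies $F(v)\subseteq F$ and $v+A(\nu-P)\in K'$ for all $P\in F(v)$ and $\nu\in F$. Thus $K$ is $\mathcal M$-stable.

**Lemma C.2 (Stable sets).** *Let $K'$ be $F$-stable.*

*(a) If $F'$ is the set of maximizers of $\langle\xi,\cdot\rangle$ on $F$, then the maximizers of $\langle\xi,A^{-1}\cdot\rangle$ on $K'$ form an $F'$-stable set.*

*(b) Some $v\in K'$ has $F(v)=F$.*

*(c) For every $X\in V_F$, we have $\min_{v\in K'}\langle v,X\rangle\le-\kappa^2\|X\|/(2M^4)$.*

*Proof.* (a) If a maximizer $v$ had $P\in F(v)\setminus F'$, adding $A(\nu-P)$ with $\nu\in F'$ would increase the objective. When $P,\nu\in F'$, the objective is unchanged.

(b) By Kakutani's theorem, some $v\in K'$ maximizes $\langle-v,A^{-1}\cdot\rangle$ on $K'$. By (a), the points of $F(v)$ minimize $\langle v,\cdot\rangle$ on $F$. They also maximize it, so $F(v)=F$.

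(c) Let $Z$ be the indicator matrix of the entries that vanish on $F$. Let $v_0$ maximize $f=\langle-Z,A^{-1}\cdot\rangle$ on $K$, and choose $P_0\in F(v_0)$. By (a), $P_0\in F$. For $\nu\in\mathcal M$, the point $v_\nu=v_0+A(\nu-P_0)/(2M)$ lies in $K$ and has $f(v_\nu)\ge f(v_0)-1/2$.

The slice $K\cap(v_\nu+AV_F)$ is $F$-stable. Indeed, $f$ is constant on it. If one of its points had a maximizing permutation $P\notin F$, adding $A(P_0-P)$ would raise $f$ by at least $1$, which is impossible.

By (b), the slice contains a point $v_\nu+Az_\nu$ orthogonal to $V_F$, where $z_\nu\in V_F$ and $\|z_\nu\|\le2/\kappa$. Subtracting two such points and pairing with $X$ gives
$$\langle A^\top X,\nu-\nu'\rangle\le(8M/\kappa)\,\|\pi_FA^\top X\|\qquad(\nu,\nu'\in\mathcal M).$$
Since $\mathcal M$ contains a relative ball of radius $1/M$, we obtain $\|\pi_FA^\top X\|\ge\kappa^2\|X\|/(4M^2)$.

Finally, $F$ contains a relative ball of radius $M^{-2}$, centered at an average of at most $M^2$ permutations covering its support. For the point $v$ of (b), we have $\langle v,X\rangle=0$ and $v+A(F-F)\subseteq K'$. The minimum in (c) is therefore at most $-2M^{-2}\|\pi_FA^\top X\|$. ∎

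### C.2. An Elimination Game

A position consists of a face $F$, defined by forbidding some entries, and a matrix $X\in E$ vanishing on those entries. The player chooses an entry $e$ with $X_e>0$ and a permutation matrix $P\in F$ with $P_e=1$. The face $F'=\{\nu\in F:\nu_e=0\}$ must be nonempty. The opponent chooses $\nu\in F'$. The entry $e$ is now forbidden, and the position becomes
$$\big(F',\ X+X_e(\nu-P)\big).$$

**Proposition C.3 (Exponential growth).** *If $M\ge160(m+1)$, there is a starting position with $\|X\|\le\sqrt{2M}$ from which the player can force a position with $X\in V_F$ and $\|X\|\ge2^{m-1}$.*

*Proof.* **1st step. The graph.** Take a root $o$ and levels $j=1,\dots,m+1$. Each level has its own vertices $p_1,\dots,p_8$, and $p_0=o$. Its edges, in their *base* orientation, are:

- a *bundle* $W_i$ of $12$ parallel edges $p_{i-1}\to p_i$, for $i=1,\dots,8$;
- two parallel *back* edges $p_{i+1}\to p_{i-1}$, for $i=1,\dots,7$;
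- two parallel *exit* edges from $p_8$ to the vertex $p_1$ of level $j-1$, or to $o$ if $j=1$.

Vertices are even or odd according to their index. Give each edge a *marked* direction: from even to odd on bundles, and opposite to the base direction elsewhere.

**2nd step. Translation to matchings.** Create one arc for each edge, in its marked direction. For each edge of $W_1,W_3,W_5,W_7$, also create an opposite *companion* arc. There are $160$ arcs per level. Index rows and columns by arcs. Allow the entry $(a,a')$ when $a$ ends where $a'$ starts, and the entry $(a,a)$ when $a$ is not a companion. Pad with a fixed identity block. This defines the initial face.

A permutation in this face orients the graph: an edge has its marked direction exactly when its arc is moved. Any set of arcs that contains the companions and is balanced at every vertex is the moved set of such a permutation. Hence the base orientation is realized, and so is any orientation obtained from it by reversing directed cycles.

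For $X\in E$ supported on allowed entries, the diagonal values $X_{ee}$, read in the marked directions, form a circulation. We call it the *flow*. The player will only choose diagonal entries of bundle edges. Such a move has two effects.

- It *freezes* an edge with positive even-to-odd flow, using an orientation in which that edge points from odd to even. From then on, the edge has zero flow and must point from even to odd.
- On every edge, the flow in the direction of the orientation used does not decrease. This holds because $0\le\nu_{ee}\le1$ and $P_{ee}\in\{0,1\}$.

Start with unit flow around a base-directed cycle through the eight bundles and one exit edge of level $1$. This is realized by a difference of two permutation matrices, so $\|X\|\le\sqrt{2M}$.

Let $J_j$ be the total flow on the exit edges of level $j$, in the base direction. We maintain the following invariant before phase $j$: *the flow is nonnegative in the base direction on all levels $\ge j$, and $J_j\ge2^{j-1}$.*

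**3rd step. Phase $j$.** In each bundle of level $j$, call the three edges with least flow *light*. Let $O_0$ be the base orientation. Obtain $O_j$ from $O_{j-1}$ by reversing the following edge-disjoint cycles.

- One cycle follows a light edge of each bundle, then an exit edge and, if $j>1$, the edge $h_{j-1}$ back to $o$. Its edge in $W_1$ is named $h_j$.
- The other seven are the triangles $p_{i-1}\to p_i\to p_{i+1}\to p_{i-1}$, using light edges in the bundles.

In $O_j$, each back pair and the exit pair of level $j$ have one edge in each direction. So the even vertices of this level are mutually reachable by back edges, and so are the odd ones.

Call $h_j$, together with all bundle edges of level $j$ that point from even to odd in $O_j$, *live*. Call its other bundle edges *protected*. For a live edge $e\ne h_j$, reverse a cycle consisting of $e$, $h_j$ and back edges, and denote the result by $O_j^e$. Put $O_j^{h_j}=O_j$. In $O_j^e$, the edge $e$ is the only live edge of levels $1,\dots,j$ that points from odd to even.

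For $j\le m$, the player acts as follows: while some live edge $e$ of level $j$ has positive even-to-odd flow, freeze it using $O_j^e$. This orientation respects all earlier freezes. The new face is nonempty because $O_{j+1}$, for any choice of light edges, directs all live edges of levels $1,\dots,j$ from even to odd. The phase ends because each move freezes a new edge.

**4th step. The flow doubles.** At the start of the phase, let $x_i$ be the flow in $W_i$ in the base direction. For $i\ge2$, the set $\{p_i,\dots,p_8\}$ is entered only by $W_i$ in the base orientation, so $x_i\ge J_j$. Conservation at the odd vertices gives
$$x:=x_2+x_4+x_6+x_8=x_1+x_3+x_5+x_7+J_{j+1},$$
where $x\ge4J_j$ and $J_{j+1}\ge0$. Reversed edges carry at most a quarter of the flow in each bundle. The total odd-to-even flow on protected edges is therefore at least $3x/4-x/4\ge2J_j\ge2^j$.

This total cannot decrease during the phase. At its end, every live edge has nonnegative odd-to-even flow. Conservation at the odd vertices now gives $J_{j+1}\ge2^j$. All orientations used agree with the base on levels $>j$, so the flow there stays nonnegative. This proves the invariant. After phase $m$, one exit edge of level $m+1$ carries at least $2^{m-1}$.

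**5th step. The final matrix lies in $V_F$.** In $O_{m+1}$, the unfrozen edges form a strongly connected digraph. Indeed, all back and exit pairs point both ways, as do the bundles of the last level. Reversing cycles shows that every unfrozen edge takes both directions in $F$.

Averaging the corresponding moved sets gives balanced arc weights $f_a\in(0,1]$, equal to $1$ exactly on companions and frozen edges. Let $f(w)$ be the total weight entering a vertex $w$. Form the matrix with diagonal $1-f_a$ and with entry $f_af_{a'}/f(w)$ whenever $a$ enters $w$ and $a'$ leaves it. It lies in $F$ and is positive on every entry that is still allowed. So $V_F$ contains every matrix of $E$ supported on those entries, including $X$. ∎

### C.3. Proof of Theorem 3.2

Let $m=\lfloor M/160\rfloor-1$, and let the player follow Proposition C.3. We describe an opponent who maintains an $F$-stable set $K'$ with
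$$\langle v,X\rangle\ge-\sqrt{2M}\qquad\text{for all }v\in K'.\tag{9}$$
Initially, such a set exists by Lemma C.2(a), since $K\subseteq\mathbb B$.

When the player chooses $e$ and $P$, the same lemma gives an $F'$-stable set $K''\subseteq K'$. Every $v\in K''$ has $F(v)\subseteq F'$, so $\max_{\nu\in F'}\langle v,\nu-P\rangle\ge0$. By the minimax theorem, a single $\nu\in F'$ satisfies $\langle v,\nu-P\rangle\ge0$ for all $v\in K''$. The opponent plays this $\nu$, which preserves (9) on $K''$.

At the final position, (9) and Lemma C.2(c) give
$$\sqrt{2M}\ge\frac{\kappa^2\,2^{m-1}}{2M^4}=\frac{2^{m-2}}{M^7Q^2}.$$
Hence $Q^2\ge2^{m-2}/M^8$. Since $m\ge M/160-2$, we conclude that $Q\ge2^{M/320}/(4M^4)$. ∎
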